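# Nested-Block Zeroth-Order Algorithms for Nonconvex-Concave Optimization: Only the Dual Dimension Pays the Min-Max Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order primal-dual methods for black-box constrained problems estimate the primal gradient from function values, while every query reveals the dual gradient. Their query bounds are a first-order min-max rate multiplied by the primal dimension $d$, whatever block size is used. We show that $d$ needs to multiply only the rate of unconstrained minimization. For smooth nonconvex-concave problems with $m$ dual variables, our first algorithm finds an $\epsilon$-stationary point with $O(d\epsilon^{-2})+\widetilde O(m\epsilon^{-5/2})$ queries. For Moreau-envelope stationarity it needs $O(d\epsilon^{-2})+\widetilde O(m\epsilon^{-3})$. The first term has no logarithmic factor and is optimal in high dimension. The algorithm runs accelerated methods inside one another, on a chain of random blocks along which the primal-dual coupling decays. A second algorithm uses function values alone, and replaces $m$ in these bounds by $d^{1/3}m^{2/3}\epsilon^{-\nu}$ for any fixed $\nu>0$.

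## 1 Introduction

Consider minimizing $h(x)$ subject to $c(x)\le 0$, where $h:\mathbb R^d\to\mathbb R$ and $c:\mathbb R^d\to\mathbb R^m$ are nonconvex black boxes. Jin et al. [8] pass to the Lagrangian $f(x,y)=h(x)+y^{\mathsf T}c(x)$ and treat it as an instance of the nonconvex-concave problem
$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}f(x,y).\tag{1}$$
Their algorithms ZOB-GDA and ZOB-SGDA estimate $\nabla_xf$ on a random block of $b$ coordinates. A step then costs $b+1$ queries, in place of the $d+1$ needed for full coordinate-wise gradient estimation (CGE).

The resulting overall bounds, $O(d\epsilon^{-6})$ and $O(d\epsilon^{-4})$, are still $d$ times first-order rates. Applying CGE to an optimal first-order method gives $O(d\epsilon^{-5/2})$ or $O(d\epsilon^{-3})$, depending on the stationarity measure [21]. Unconstrained minimization needs only $O(d\epsilon^{-2})$. The extra powers of $1/\epsilon$ are caused by the $m$ dual variables, yet all $d$ primal variables are charged for them. The two dimensions can be far apart: the experiments in [8] have $m=1$ and $d=168$ or $1000$.

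This suggests a question: *can random blocks lower the overall query complexity, so that only the dual dimension pays for the maximization?* We show that they can, if the blocks are nested.

### 1.1 Main Contributions

We study (1) for a general smooth $f$ that is concave in $y$, under two oracles.

- The *mixed oracle* returns $f(x,y)$ and $\nabla_yf(x,y)$. This is the information used in [8], where $\nabla_yf=c(x)$ comes with each query.
- The *value oracle* returns only $f(x,y)$.

**Table 1.** Overall query bounds for (1), with $m\le d$.

| Algorithm | Oracle | Proximal gradient | Moreau envelope |
|---|---|---|---|
| ZOB-GDA [8] | mixed | – | $O(d\epsilon^{-6})$ |
| ZOB-SGDA [8] | mixed | $O(d\epsilon^{-4})$ | – |
| ZO-AGP [19] | value | $O(d\epsilon^{-4})$ | – |
| [21] with CGE | either | $O(d\epsilon^{-5/2})$ | $O(d\epsilon^{-3})$ |
| NBD (Theorem 1) | mixed | $O(d\epsilon^{-2})+\widetilde O(m\epsilon^{-5/2})$ | $O(d\epsilon^{-2})+\widetilde O(m\epsilon^{-3})$ |
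| NBD-S (Theorem 2) | value | $O(d\epsilon^{-2})+\widetilde O(d^{1/3}m^{2/3}\epsilon^{-5/2-\nu})$ | $O(d\epsilon^{-2})+\widetilde O(d^{1/3}m^{2/3}\epsilon^{-3-\nu})$ |

**Separating the Two Dimensions.** In *nested block descent* (NBD), $d$ multiplies the unconstrained rate and $m$ multiplies the optimal first-order min-max rate. For large $d$, problem (1) therefore has the same query complexity as smooth minimization, up to an absolute constant.

**Dispensing with the Dual Gradient.** NBD with dual smoothing (NBD-S) keeps the optimal first term under the value oracle. Its second term also has a bound with no polynomial dependence on $d$.

### 1.2 Related Work

**Zeroth-Order Min-Max Optimization.** The free dual gradient of a Lagrangian was observed in [15]. Mixed oracles and low-dimensional blocks in convex problems are studied in [7, 6]. The optimal first-order rates for (1) are established in [21, 14], and the bound $\Omega(d\epsilon^{-2})$ for minimization from exact values in [18].

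When $f$ is affine in $y$, $d+1$ mixed queries determine the Jacobian of $c$. Finite-difference composite methods then already attain $O(d\epsilon^{-2})$ [3]. That argument is unavailable for general concave $f$, which is the case in which our bounds are new.

**Random Blocks and Subspaces.** Random orthonormal directions are used for unconstrained problems in [9], and [20] exploits a small Hessian trace. The closest block construction is that of Zhang and Zardini [22]. They solve linearized constrained subproblems in one random subspace of dimension $\widetilde O(m)$, under a constraint qualification.

**Recursive Acceleration.** Making $O(\sqrt r)$ calls to an $r$ times smaller problem is the pattern of recursive preconditioning for linear systems [16, 4]. We also use Nesterov's averaging of dual responses [13], the tolerance of acceleration to a bounded nonsmooth term [10], and accelerated proximal steps [11, 12]. Weak coupling is known to speed up first-order min-max methods [17]. Here it is created by the algorithm and preserved through a nonlinear recursion.

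## 2 Preliminaries

A *block* is a linear subspace $S\subseteq\mathbb R^d$, and $P_S$ is the orthogonal projector onto it. We write $\mathcal P_{\mathcal Y}$ for the projection onto $\mathcal Y$. Oracle answers are exact, and only queries are counted.

### 2.1 Assumptions and Stationarity Measure

**Assumption 1.** The set $\mathcal Y\subset\mathbb R^m$ is compact and convex, contains $0$, and has nonempty interior and diameter $D$. Under the value oracle it is a box, as in [8]. Each $f(x,\cdot)$ is concave, and $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 2.** On $\mathbb R^d\times\mathcal Y$, $f$ is $\Lambda$-Lipschitz and $\nabla f$ is $L$-Lipschitz.

We use the two measures of [8]. With dual step $\beta=1/(2L)$, put
$$\mathfrak g(x,y)=\Big(\nabla_xf(x,y),\ \tfrac1\beta\big(y-\mathcal P_{\mathcal Y}[y+\beta\nabla_yf(x,y)]\big)\Big),\qquad \Phi_{1/2L}(x)=\min_u\{\Phi(u)+L\|u-x\|^2\}.$$

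**Definition 1.** A pair $(x,y)$ is $\epsilon$-stationary in the *proximal-gradient sense* if $\|\mathfrak g(x,y)\|\le\epsilon$, and in the *Moreau sense* if $\|\nabla\Phi_{1/2L}(x)\|\le\epsilon$.

Fix one of the two senses, an accuracy $\epsilon\le\min\{LD,\Delta/D\}$, and a failure probability $q\in(0,1)$. Put
$$T=\frac{L\Delta}{\epsilon^2},\qquad \kappa=\begin{cases}2LD/\epsilon&\text{(proximal gradient)},\\ 8L^2D^2/\epsilon^2&\text{(Moreau)},\end{cases}\qquad \ell=\log_2\frac{4dm\kappa T(1+\Lambda/\epsilon)}{q}.$$
The notation $\widetilde O$ hides powers of $\ell$. Multiplying $f$ and $\epsilon$ by the same constant changes neither these quantities nor Definition 1. **We therefore normalize $L=10^{-5}$.**

### 2.2 Zeroth-Order Gradient Estimation

A *regularized function of modulus* $\mu>0$ is
$$H(x,y)=f(x,y)+\tfrac12\|x-z\|^2-\tfrac\mu2\|y-v\|^2+\text{const},$$
with known $z\in\mathbb R^d$ and $v\in\mathcal Y$. It is $(1-L)$-strongly convex and $(1+L)$-smooth in $x$, and $\mu$-strongly concave in $y$. We write $\Psi(x)=\max_{y\in\mathcal Y}H(x,y)$.

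For an orthonormal basis $e_1,\dots,e_n$ of $S$, the block estimator of [8] becomes
$$G^S(x,y)=\sum_{i=1}^n\frac{f(x+\delta e_i,y)-f(x,y)}{\delta}\,e_i+P_S(x-z).$$
It costs $n+1$ queries and is within $\sqrt nL\delta/2$ of $P_S\nabla_xH(x,y)$. Its error can thus be made arbitrarily small at no cost.

**Lemma 1.** *Let $\dim S=n$, $1\le r\le n$, $\xi>0$ and $g(y)=P_S\nabla_xH(x,y)$. Draw $S'\subseteq S$ uniformly among the subspaces of dimension $n'=\lceil n/r\rceil$. Except with probability $4(1+12LD/\xi)^{2m}e^{-n'/11}$, every vector $w$ of the form $g(y)$ or $g(y)-g(y')$, with $y,y'\in\mathcal Y$, satisfies*
$$\frac{\|w\|}{\sqrt{2r}}-\xi\le\|P_{S'}w\|\le\frac{2\|w\|}{\sqrt r}+\xi.\tag{2}$$

We call $S'$ *good* if (2) holds. For $r=1$ it always does. Lemma 1 is proved in Appendix A.1.

A *best response of accuracy* $\tau$ at $x$ is a point $y\in\mathcal Y$ with $H(x,y)\ge\Psi(x)-\tau$. The following facts are standard.

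**Lemma 2.** *Up to a factor logarithmic in $2+L/\mu+(\Lambda D+(L+\mu)D^2)/\tau$, a best response costs $O(m)$ mixed queries, or $O(m\sqrt{1+L/\mu})$ value queries.*

The first bound is the center-of-gravity method [1, Theorem 2.1]. The second is the fast gradient method with an inexact oracle [5], using finite differences inside the box.

**Challenge of Removing the Primal Dimension.** The following count motivates the design. By (2), a random block of dimension $n\approx m$ scales the primal-dual coupling by about $\sqrt{n/d}$. The block problem should then need about $\sqrt{\kappa n/d}$ gradient estimates, each of cost $n$. Solving $d/n$ such problems in turn costs $\sqrt{dn\kappa}$, which still depends on $d$. To reach $n\sqrt\kappa$, we must manage with $\sqrt{d/n}$ block problems.

A second obstacle is that (2) holds only at the point where the block was drawn. Later iterates depend on the block, and the coupling there can be as strong as before.

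## 3 Zeroth-Order Nested Block Descent

### 3.1 Algorithm Design

We first state what a block computation must return. The definition allows a bounded amount $M$ of strong coupling.

**Definition 2.** A pair $(x^+,y)\in(x+S)\times\mathcal Y$ is a *descent pair* at $(S,x)$ with error $E$ if
$$\Psi(x^+)\le H(x,y)-\tfrac14\|P_S\nabla_xH(x,y)\|^2+E.\tag{3}$$
We say that $(S,x)$ is *$(\gamma,M)$-coupled* if
$$\|P_S(\nabla_xf(x,y)-\nabla_xf(x,y'))\|\le\gamma\|y-y'\|+M\qquad\text{for all }y,y'\in\mathcal Y.$$
An *$(n,\gamma,\mu,\theta)$-solver* receives $H$ of modulus $\mu$, a block $S$ of dimension $n$, a point $x$ and a tolerance $\eta>0$. Whenever all the blocks it draws are good, its output is a descent pair with error $\theta M^2$, for every $M\ge\eta$ such that $(S,x)$ is $(\gamma,M)$-coupled.

The solver is not told $M$. By Assumption 2,
$$(S,x)\text{ is }(\gamma,M)\text{-coupled}\ \Longrightarrow\ (S,u)\text{ is }(\gamma,\,M+2L\|u-x\|)\text{-coupled}.\tag{4}$$

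We use two kinds of step at $(S,x)$. Each has a ratio $r\ge1$, a coefficient $\theta\le1$ and a working accuracy $\xi=\eta\sqrt{\theta/r}$. This $\xi$ is used in (2) and as the error bound for $G^S$.

- A **best-response step** has $\theta=1$. It finds a best response $y$ of accuracy $\xi^2$ and returns $(x-G^S(x,y)/(4r),\,y)$.
- A **sub-block step** draws a fresh $S'$ as in Lemma 1. It returns the output of a $(\lceil n/r\rceil,2\gamma/\sqrt r,\mu,\theta)$-solver at $(S',x)$ with tolerance $\eta/\sqrt r$.

Either step achieves about a $1/r$ fraction of the descent in (3). Algorithm 1 recovers the full amount from $O(\sqrt r)$ steps.

> **Algorithm 1** (Accelerated block solver)
>
> 1. **Input:** $H,S,x,\eta$, a ratio $r$, and a kind of step.
> 2. Set $N=\lceil16\sqrt r\rceil$, $a_t=t/(64r)$, $A_t=\sum_{i\le t}a_i$ and $u_0^+=v_0=x$.
> 3. For $t=1,\dots,N$:
>    - set $u_t=(A_{t-1}u_{t-1}^++a_tv_{t-1})/A_t$;
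>    - take a step at $(S,u_t)$, obtaining $(u_t^+,y_t)$;
>    - set $v_t=v_{t-1}-a_tG^S(u_t,y_t)$.
> 4. **Output:** $u_N^+$ and $y^+=\sum_ta_ty_t/A_N$.

**Lemma 3.** *(a) With best-response steps and $r\ge\max\{2^{20},1+\gamma^2/\mu\}$, Algorithm 1 is an $(n,\gamma,\mu,1)$-solver.*

*(b) With sub-block steps of coefficient $\theta\le1$, it is an $(n,\gamma,\mu,2^{10}\theta/\sqrt r)$-solver.*

Part (b) overcomes the second obstacle. The coupling that Algorithm 1 creates by moving is absorbed by its own descent, and the effect of inherited coupling is damped. The algorithm can therefore be nested inside itself. We let the ratios grow doubly exponentially with the depth.

**Lemma 4.** *Let $R$ be a power of two with $2^{20}\le R\le n$, and put $\omega=(\log_2R)^{21}$. Nesting Algorithm 1 turns any $(\lceil n/R\rceil,\omega\gamma/\sqrt R,\mu,1)$-solver into an $(n,\gamma,\mu,\min\{1,\omega/\sqrt R\})$-solver. The latter calls the former at most $\omega\sqrt R$ times and makes $O(n)$ other value queries.*

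We call this construction a *nest of ratio $R$*. Let $n_0=\lceil C_0m\ell\rceil$ for a sufficiently large constant $C_0$.

> **Algorithm 2** (Nested block descent, NBD)
>
> 1. **Input:** $x_0$ and a block size $b$, with $b=d$ or $n_0\le b\le d$.
> 2. Set $\mu=L/\kappa$, $\eta=\epsilon/200$ and $K=\lceil8000(d/b)\Delta/\epsilon^2\rceil$.
> 3. Build a $(b,2L\sqrt{b/d},\mu,1)$-solver from Lemma 3(a), with the least permitted $r$. If $b<2^{20}n_0$, use that lemma directly. Otherwise use it below a nest whose ratio is the largest power of two $R\le b/n_0$.
> 4. For $k=0,\dots,K-1$, let $H=f+\frac12\|x-x_k\|^2-\frac\mu2\|y\|^2$. With this solver, take a sub-block step of ratio $d/b$ at $(\mathbb R^d,x_k)$, obtaining $(x_{k+1},y_k)$.
> 5. **Output:** $\{(x_k,y_k)\}_{k<K}$.

### 3.2 Convergence Results of NBD

**Theorem 1.** *Under Assumptions 1–2, NBD makes $K=O(dT/b)$ iterations, each using*
$$O(b)+\widetilde O\big(m+m\sqrt{\kappa b/d}\big)$$
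*mixed queries. With probability at least $1-q$, at least $70\%$ of the pairs $(x_k,y_k)$ are $\epsilon$-stationary.*

The proof is in Appendix A. Taking $b=d$ gives the overall bounds.

**Corollary 1.** *NBD needs*
$$O\Big(\frac{dL\Delta}{\epsilon^2}\Big)+\widetilde O\Big(\frac{mL^{3/2}D^{1/2}\Delta}{\epsilon^{5/2}}\Big)\qquad\text{and}\qquad O\Big(\frac{dL\Delta}{\epsilon^2}\Big)+\widetilde O\Big(\frac{mL^2D\Delta}{\epsilon^3}\Big)$$
*mixed queries in the proximal-gradient and Moreau senses, respectively.*

Xia and Yuan [18] prove the following. Suppose $\Lambda^2\ge L\Delta$, $T\ge C$ and $d\ge CT\log(2+T)$, for an absolute constant $C$. Consider a randomized algorithm that finds $\|\nabla h(x)\|\le\epsilon$ with probability $2/3$, for every $\Lambda$-Lipschitz, $L$-smooth $h$ with initial gap at most $\Delta$. Then it needs $\Omega(dT)$ exact values.

For $f(x,y)=h(x)$, the dual gradient vanishes and $\|\nabla h(x)\|\le\frac32\|\nabla\Phi_{1/2L}(x)\|$. The lower bound therefore applies to both oracles and both senses. Returning a random pair of NBD with $q=0.01$ matches it.

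**Corollary 2.** *In this regime, if also $d\ge m\sqrt\kappa\,\ell^{C}$, the randomized mixed-query complexity of (1) is $\Theta(dL\Delta/\epsilon^2)$.*

## 4 Zeroth-Order Nested Block Descent with Dual Smoothing

### 4.1 Algorithm Design

Under the value oracle, each best response in NBD costs $\widetilde O(m\sqrt\kappa)$. A proximal term in $y$ makes it cheaper, but requires repeated primal solves. Repetition is affordable on small blocks, so we place the proximal terms between nests.

> **Algorithm 3** (Smoothing layer of factor $Q\ge2$)
>
> 1. **Input:** $H$ of modulus $\mu$, and $S,x,\eta$.
> 2. Set $\alpha=1/Q$, $\rho=\mu Q^2/2$ and $y_0=v_0=0$. Let $\bar u_0$ be the projection of $z$ onto $x+S$.
> 3. For $t=1,\dots,N'$:
>    - set $c_t=(y_{t-1}+\alpha v_{t-1})/(1+\alpha)$ and $H_t=H-\frac\rho2\|y-c_t\|^2$;
>    - apply an inner solver to $H_t$ on $S$ a total of $N''$ times, with tolerance $\eta$, first at $\bar u_0$ and then at each new primal output; call the last pair $(u_t,y_t)$;
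>    - compute a best response $\hat y_t$ for $H_t$ at $u_t$;
>    - set $v_t=\mathcal P_{\mathcal Y}[(1-\alpha)v_{t-1}+\alpha c_t+Q(\hat y_t-c_t)]$ and $\bar u_t=(1-\alpha)\bar u_{t-1}+\alpha u_t$.
> 4. **Output:** $(\bar u_{N'},y_{N'})$.

**Lemma 5.** *If the inner solver is an $(n,\gamma,\mu+\rho,1/(2000Q))$-solver, then Algorithm 3 is an $(n,\gamma,\mu,1)$-solver. It suffices to take $N'/Q$ and $N''$ of order $\log\big(2+Q(\Lambda^2+\Lambda D+\mu D^2)/\eta^2\big)$, and each $\hat y_t$ within distance $\eta^2/(4000Q\rho D)$ of the exact maximizer.*

NBD-S is Algorithm 2 with $b=d$ and a solver that alternates nests with smoothing layers. The schedule is given in Appendix B.2.

### 4.2 Convergence Analysis of NBD-S

**Theorem 2.** *Suppose Assumptions 1–2 hold and $m\le d$. Fix $\nu>0$. NBD-S attains the stationarity guarantee of Theorem 1 with*
$$O(dT)+\widetilde O\Big(T\min\big\{m\kappa^{3/4+\nu},\ d^{1/3}m^{2/3}\kappa^{1/2+\nu}\big\}\Big)$$
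*value queries. Only the factors hidden in $\widetilde O$ depend on $\nu$.*

The proof is in Appendix B. Corollary 2 thus extends to the value oracle when $d\ge m\kappa^{3/4+\nu}\ell^{C(\nu)}$.

## 5 Discussions

First, the gain cannot be obtained by feeding CGEs to a standard first-order method. In the Moreau sense, projected zero-respecting first-order methods need $\Omega(T\sqrt\kappa)$ gradients [21]. With CGE this is $\Omega(dT\sqrt\kappa)$ queries, against $O(dT)$ for NBD when $d$ is large.

Second, the optimal total is compatible with the cheap steps sought in [8]. By Theorem 1, the total stays $O(dT)$ whenever $b\ge(m+m^2\kappa/d)\ell^{C}$. For $d\ge m\kappa$, an iteration then needs only $\widetilde O(m)$ queries.

Third, NBD uses dual gradients only in best responses. Theorem 1 therefore holds under the value oracle whenever a best response costs $\widetilde O(m)$ values. This includes every Lagrangian, for which $m+1$ values suffice.

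Finally, our blocks are randomly rotated, because (2) fails for small coordinate blocks when gradients are sparse. The constants and logarithmic powers are large and have not been optimized. The results concern orders of complexity, and we make no claim about practical speed.

## 6 Conclusion

Nested blocks reduce the overall query complexity of nonconvex-concave optimization. With the dual gradient available, the primal dimension pays only the unconstrained rate, and this term is optimal in high dimension. We have not shown that the second terms in Theorems 1 and 2 are optimal. In particular, we do not know whether function values alone can match the mixed-oracle bound.

# Appendices

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

For a fixed nonzero $w\in S$, the ratio $\|P_{S'}w\|^2/\|w\|^2$ lies in $[n'/(2n),\,2n'/n]$ except with probability $2e^{-n'/11}$ [2, Lemma 2.2]. This interval is contained in $[1/(2r),4/r]$.

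Take a $\xi/(6L)$-net of $\mathcal Y$ with at most $(1+12LD/\xi)^m$ points. Apply a union bound to the values of $g$ on the net and to their differences. Since $g$ is $L$-Lipschitz, every $w$ in the lemma is within $\xi/3$ of one of these vectors. The triangle inequality gives (2). ∎

### A.2 Proof of Lemma 3

**Step 1: Both kinds of step satisfy the same bounds.** Let $(S,x)$ be $(\gamma,M)$-coupled with $M\ge\eta$, so that $\xi^2\le\theta M^2/r$. Let $(x^+,y)$ be the result of a step, and put $w=x^+-x$ and $g=P_S\nabla_xH(x,y)$. We claim that
$$\Psi(x^+)\le H(x,y)-\frac{\|g\|^2}{16r}+\frac{10\theta M^2}{r},\qquad \|w\|^2\le\frac{55}{r}\big(\|g\|^2+M^2\big).\tag{5}$$

*Best-response step.* Let $y^*$ maximize $H(x,\cdot)$. Then $\frac\mu2\|y-y^*\|^2\le\xi^2$. For any $y'\in\mathcal Y$, smoothness in $x$, strong concavity and the coupling bound give
$$H(x+w,y')\le H(x,y)+\xi^2-\tfrac\mu2\|y'-y^*\|^2+\langle g,w\rangle+\|w\|^2+\big(\gamma\|y'-y^*\|+\gamma\|y-y^*\|+M\big)\|w\|.$$
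Apply Young's inequality to the last three products and use $1+\gamma^2/\mu\le r$. This yields
$$\Psi(x+w)\le H(x,y)+2\xi^2+\frac{M^2}{4r}+\langle g,w\rangle+2r\|w\|^2.$$
For $w=-G^S/(4r)$, the last two terms equal $(\|G^S-g\|^2-\|g\|^2)/(8r)$. Both parts of (5) follow.

*Sub-block step.* By (2), $(S',x)$ is $(2\gamma/\sqrt r,\,3M/\sqrt r)$-coupled. Hence (3) holds on $S'$ with $E=9\theta M^2/r$. Also by (2), $G=\|P_{S'}g\|$ satisfies
$$\|g\|^2/(4r)-\xi^2\le G^2\le8\|g\|^2/r+2\xi^2.$$
The lower bound gives the first part of (5).

For the second part, strong convexity gives $\Psi(x^+)\ge H(x,y)-G\|w\|+\frac{1-L}2\|w\|^2$. Compare this with (3) and use $G\|w\|\le G^2+\|w\|^2/4$. We obtain $\|w\|^2\le5(G^2+E)$, and the upper bound on $G^2$ completes (5).

**Step 2: The accelerated estimate.** Now let $x$ be the input of Algorithm 1. By (4), the step at $u_t$ satisfies (5) with $M_t=M+2L\|u_t-x\|$. Put
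$$g_t=P_S\nabla_xH(u_t,y_t),\quad \hat g_t=G^S(u_t,y_t),\quad \mathcal G=\sum_tA_t\|g_t\|^2,\quad \mathcal M=\sum_tA_tM_t^2.$$
The parameters satisfy $a_t^2\le A_t/(32r)$, $N\le17\sqrt r$ and $2\le A_N\le3$.

All iterates lie in $x+S$. For $u\in x+S$, strong convexity absorbs the estimation error:
$$H(u,y_t)\ge H(u_t,y_t)+\langle\hat g_t,u-u_t\rangle-\xi^2.$$
Add this inequality at $u_{t-1}^+$ with weight $A_{t-1}$ and at $u$ with weight $a_t$:
$$A_tH(u_t,y_t)\le A_{t-1}\Psi(u_{t-1}^+)+a_tH(u,y_t)+a_t\langle\hat g_t,v_{t-1}-u\rangle+A_t\xi^2.$$
The update of $v_t$ gives
$$a_t\langle\hat g_t,v_{t-1}-u\rangle\le\tfrac12\|v_{t-1}-u\|^2-\tfrac12\|v_t-u\|^2+\frac{A_t}{32r}\big(\|g_t\|^2+\xi^2\big).$$
Combine these with (5), sum over $t$, and use concavity in $y$:
$$A_N\Psi(u_N^+)\le A_NH(u,y^+)+\tfrac12\|u-x\|^2-\frac{\mathcal G}{32r}+\frac{12\theta\mathcal M}{r}.\tag{6}$$

**Step 3: Absorb the coupling created by moving.** With $w_i=u_i^+-u_i$, the definition of $u_t$ unrolls to
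$$A_t(u_t-x)=\sum_{i<t}A_iw_i+\sum_{i\le t}a_i(v_{i-1}-x).$$
The Cauchy–Schwarz inequality and (5) give
$$\Big\|\sum_{i<t}A_iw_i\Big\|^2\le\frac{55NA_t}{r}(\mathcal G+\mathcal M),\qquad \|v_i-x\|^2\le N\sum_ja_j^2\|\hat g_j\|^2\le\frac{N}{16r}(\mathcal G+\mathcal M).$$
Hence $A_t\|u_t-x\|^2\le111(N/r)(\mathcal G+\mathcal M)$. Using $M_t^2\le2M^2+8L^2\|u_t-x\|^2$, $N^2\le289r$ and $L=10^{-5}$, we get
$$\mathcal M\le6NM^2+10^{-4}(\mathcal G+\mathcal M),\qquad\text{so}\qquad \mathcal M\le7NM^2+2\cdot10^{-4}\,\mathcal G.$$
The last two terms of (6) therefore sum to at most $84\theta NM^2/r$.

Finally, divide (6) by $A_N\ge2$ and take $u=x-\frac12P_S\nabla_xH(x,y^+)$. Smoothness gives (3) with
$$E=42\theta NM^2/r\le2^{10}\theta M^2/\sqrt r.$$
This proves (b). It also proves (a), where $\theta=1$ and $r\ge2^{20}$. ∎

### A.3 Proof of Lemma 4

Starting from $\log_2R$, apply the map $p\mapsto\lceil2p/3\rceil$ for as long as $p\ge60$. List the resulting values, including the starting one, as $p_1<\dots<p_I=\log_2R$, and put $p_0=0$. Then $20\le p_1<60$, and for $j\ge2$,
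$$p_j-p_{j-1}\ge20,\qquad 1.4\,p_{j-1}\le p_j\le1.5\,p_{j-1}.$$
In particular, $2^{10I}\le2^{10}(p_I/20)^{21}\le\omega$.

Level $j$ runs Algorithm 1 in dimension $\lceil n2^{-p_{j-1}}\rceil$, with sub-block steps of ratio $r_j=2^{p_j-p_{j-1}}\ge2^{20}$. It calls level $j+1$, and level $I$ calls the given solver.

Going down, each level multiplies $\gamma$ by $2/\sqrt{r_j}$. The final value is at most $\omega\gamma/\sqrt R$, so the given solver applies. Going up, Lemma 3(b) multiplies $\theta$ by $2^{10}/\sqrt{r_j}\le1$. The final value is at most $\min\{1,\omega/\sqrt R\}$.

Level $j$ takes at most $17^j2^{p_j/2}$ steps in total. For $j=I$ this is at most $\omega\sqrt R$. Each step needs one block estimate, of cost at most $3n2^{-p_{j-1}}$. All the estimates together cost at most
$$3n\Big(17\cdot2^{30}+\sum_{j\ge2}17^j2^{-p_j/6}\Big)=O(n),$$
because $p_j\ge20\cdot1.4^{j-1}$. ∎

### A.4 Formal Proof of Theorem 1

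**Step 1: All blocks are good.** The number of blocks drawn is deterministic and at most $2^{O(\ell)}$. Every working accuracy is at least $\epsilon2^{-O(\ell)}$. Every proper sub-block has dimension at least $n_0$ and is uniform given the past. For large $C_0$, Lemma 1 and a union bound show that all blocks are good with probability at least $1-q$. We work on this event.

**Step 2: Count the queries.** The solver in Algorithm 2 has $\gamma^2/\mu\le s:=\kappa b/d$. Without a nest, it takes $O(1+\sqrt s)$ steps of cost $\widetilde O(m)$ each, by Lemma 2.

With a nest, the bottom solver works in dimension $O(n_0)$. It is called $\widetilde O(\sqrt R)$ times, and each call takes $\widetilde O(1+\sqrt{s/R})$ steps of cost $\widetilde O(m)$. Since $R\le b/m$, an iteration costs
$$O(b)+\widetilde O\big(\sqrt{bm}+m\sqrt s\big).$$
By the AM–GM inequality, $\widetilde O(\sqrt{bm})\le b+\widetilde O(m)$. This gives the stated cost.

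**Step 3: Derive stationarity.** Put $f^\mu=f-\frac\mu2\|y\|^2$ and $\Phi^\mu=\max_yf^\mu$. Define
$$\Gamma_k=\Phi^\mu(x_k)-f^\mu(x_k,y_k)\ge0,\qquad G_k=\|\nabla_xf(x_k,y_k)\|.$$
The pair $(\mathbb R^d,x_k)$ is $(L,\eta)$-coupled, and $\Phi^\mu\le\Psi$. So (5) with $r=d/b$ gives
$$\Phi^\mu(x_{k+1})\le\Phi^\mu(x_k)-\Gamma_k-\frac{G_k^2}{16r}+\frac{10\eta^2}{r}.$$
Moreover, $\Phi^\mu(x_0)-\inf\Phi^\mu\le\Delta+\mu D^2/2\le2\Delta$. Summing over $k$, the average of $\sigma_k^2:=G_k^2+16\Gamma_k$ is at most
$$32r\Delta/K+160\eta^2\le\epsilon^2/125.$$
By Markov's inequality, at least $70\%$ of the indices have $\sigma_k\le\epsilon/6$. Fix such a $k$.

*Proximal-gradient sense.* The function $f^\mu(x_k,\cdot)$ is $2L$-smooth, and a projected gradient step gains at most $\Gamma_k$. Its gradient mapping therefore has norm at most $2\sqrt{L\Gamma_k}$. Removing the regularizer changes that mapping by at most $\mu D=\epsilon/2$. Thus $\|\mathfrak g(x_k,y_k)\|\le2\sigma_k+\epsilon/2\le\epsilon$.

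*Moreau sense.* Let $\hat x$ minimize the $L$-strongly convex function $\Phi(u)+L\|u-x_k\|^2$, and put $a=\|\hat x-x_k\|$. Then
$$f(x_k,y_k)-G_ka-\tfrac L2a^2\le\Phi(\hat x)\le\Phi(x_k)-\tfrac{3L}2a^2.$$
Hence $La^2\le G_ka+\Gamma_k+\mu D^2/2$. With $\mu=\epsilon^2/(8LD^2)$,
$$\|\nabla\Phi_{1/2L}(x_k)\|=2La\le2G_k+2\sqrt{L\Gamma_k}+\epsilon/2\le3\sigma_k+\epsilon/2\le\epsilon.\qquad∎$$

## B Proof of Theorem 2

### B.1 Proof of Lemma 5

All minimizations in this proof are over $x+S$. Let $\varphi(y)=\min_uH(u,y)$. Strong convexity and smoothness give, for $u,u'\in x+S$,
$$\tfrac13\|P_S\nabla_xH(u,y)\|^2\le H(u,y)-\varphi(y)\le\|P_S\nabla_xH(u,y)\|^2,\tag{7}$$
$$\|u-u'\|^2\le6\big[H(u,y)-\varphi(y)\big]+6\big[H(u',y)-\varphi(y)\big].\tag{8}$$
Let $(S,x)$ be $(\gamma,M)$-coupled with $M\ge\eta$. Let $u^*$ minimize $\Psi$, with value $\Psi^*$. Put $M_*=M+2L\|u^*-x\|$ and $\theta=\alpha/2000$.

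Define $\Psi_t,\varphi_t,u_t^*,\Psi_t^*$ from $H_t$ in the same way. Note that $H_t-\varphi_t=H-\varphi$.

**Step 1: Accuracy of the inner loop.** Fix $t$. Suppose the inner solver maps $u^i$ to $(u^{i+1},y^i)$, with $u^0=\bar u_0$. Put
$$e_i=\Psi_t(u^i)-\Psi_t^*\ge0,\qquad e_i'=\Psi_t^*-\varphi_t(y^i)\ge0,\qquad \widetilde M=M+2L\|u_t^*-x\|.$$
Since $\bar u_0$ minimizes the quadratic part of $\Psi_t$ and the rest is $\Lambda$-Lipschitz, $e_0\le\Lambda^2/2$. Also $\|u^i-u_t^*\|^2\le3e_i$. By (3), (4) and (7),
$$e_{i+1}+\tfrac14e_i'\le\tfrac34e_i+\theta\big(M+2L\|u^i-x\|\big)^2\le0.8\,e_i+2\theta\widetilde M^2.$$
After $N''-1$ calls, $e_i\le11\theta\widetilde M^2$. One more call gives
$$E_t:=\Psi_t(u_t)-\varphi_t(y_t)\le44\theta\widetilde M^2.$$
By (8) at $y_t$, we have $\|u_t^*-u^*\|^2\le6(E_t+\Psi^*-\varphi(y_t))$. Substituting this in $\widetilde M^2\le2M_*^2+8L^2\|u_t^*-u^*\|^2$ yields
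$$E_t\le\theta\big(90M_*^2+\Psi^*-\varphi(y_t)\big).\tag{9}$$

**Step 2: An upper model.** Let $\tilde y$ maximize $H_t(u_t,\cdot)$ exactly, and put $\tilde s=\rho(\tilde y-c_t)$. Since $H_t(u_t,y_t)\ge\Psi_t(u_t)-E_t$, we have $\frac\rho2\|y_t-\tilde y\|^2\le E_t$. Therefore
$$H(u_t,\tilde y)=\varphi(y_t)+E_t-\tfrac\rho2\|y_t-c_t\|^2+\tfrac\rho2\|\tilde y-c_t\|^2\le\varphi(y_t)+2E_t+\frac{\|\tilde s\|^2}{4\rho}.$$
For $y\in\mathcal Y$, the optimality of $\tilde y$ gives
$$H(u_t,y)\le H(u_t,\tilde y)+\langle\tilde s,y-\tilde y\rangle-\tfrac\mu2\|y-\tilde y\|^2.$$
Here $\langle\tilde s,y-\tilde y\rangle=\langle\tilde s,y-c_t\rangle-\|\tilde s\|^2/\rho$. Since $\mu\le\rho/2$, we also have $\frac\mu2\|y-\tilde y\|^2\ge\frac\mu4\|y-c_t\|^2-\|\tilde s\|^2/(4\rho)$.

Combine these bounds and replace $\tilde s$ by $s_t=\rho(\hat y_t-c_t)$. The replacement costs at most $2\rho D\|\hat y_t-\tilde y\|\le\theta\eta^2$. Thus, for all $y\in\mathcal Y$,
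$$H(u_t,y)\le\varphi(y_t)+2E_t+\theta\eta^2+\langle s_t,y-c_t\rangle-\frac{\|s_t\|^2}{2\rho}-\frac\mu4\|y-c_t\|^2.\tag{10}$$

**Step 3: Drift of the potential.** Define
$$V_t=\max_{y\in\mathcal Y}\Big\{H(\bar u_t,y)-\varphi(y_t)+\tfrac\mu4\|y-v_t\|^2\Big\}.$$
Then $V_t\ge\Psi(\bar u_t)-\varphi(y_t)\ge\Psi^*-\varphi(y_t)\ge0$, and $V_0\le\Lambda^2+\Lambda D+\mu D^2$.

Put $w=(1-\alpha)v_{t-1}+\alpha c_t$. Nonexpansiveness of the projection and convexity of the squared norm give
$$\tfrac\mu4\|y-v_t\|^2\le\tfrac{(1-\alpha)\mu}4\|y-v_{t-1}\|^2+\tfrac{\alpha\mu}4\|y-c_t\|^2-\alpha\langle s_t,y-w\rangle+\frac{\|s_t\|^2}{2\rho}.$$
Add $\alpha$ times (10) at $y$ and $1-\alpha$ times (10) at $y_{t-1}$. All terms in $s_t$ cancel, because $\alpha w+(1-\alpha)y_{t-1}=c_t$. Now use $\varphi(y_{t-1})\le H(u_t,y_{t-1})$, convexity in $u$, and (9):
$$V_t\le(1-\alpha)V_{t-1}+\theta\big(181M_*^2+2V_t\big).$$
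With $\theta=\alpha/2000$, this gives $V_t\le(1-\alpha/2)V_{t-1}+0.091\,\alpha M_*^2$. Hence $V:=V_{N'}\le M_*^2/5$.

**Step 4: The output is a descent pair.** Let $y=y_{N'}$ and $B=H(x,y)-\varphi(y)$. By (8), $\|u^*-x\|^2\le6(B+V)$. So $V\le0.4M^2+10L^2(B+V)$, which implies $V\le M^2+B/4$. By (7),
$$\Psi(\bar u_{N'})\le H(x,y)-B+V\le H(x,y)-\tfrac14\|P_S\nabla_xH(x,y)\|^2+M^2.\qquad∎$$

### B.2 Formal Proof of Theorem 2

It suffices to build a whole-space solver with $\gamma=2L$, modulus $L/\kappa$ and $\theta=1$, and to bound its cost. Steps 1 and 3 of Appendix A.4 then apply with $K=O(T)$ and with $C_0$ depending on $\nu$.

**Step 1: Alternate nests and smoothing layers.** Let $1\le\bar\kappa\le\kappa$, and consider any modulus $\mu'$ with $L/\bar\kappa\le\mu'\le2L$. Choose an integer $J\ge1$ with $1/(8J+4)\le\nu$, and put $Q=2\bar\kappa^{1/(4J+2)}$.

From the top, alternate $J+1$ nests of ratio $R$ with $J$ smoothing layers of factor $Q$, beginning and ending with a nest. At the bottom, use Lemma 3(a) with $r=2^{20}$.

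To fix $R$, let $W\ge Q$ bound the number $N'N''$ of calls made by each smoothing layer. Take the least power of two $R\ge2^{20}$ with
$$\sqrt R\ge2000\,\omega W.\tag{11}$$
Each nest divides the tolerance by $\sqrt R$. Thus $\omega$ and $W/Q$ depend on $R$ only through powers of $\log R$. So $R$ exists, with $R=\widetilde O(Q^2)$ and $W=\widetilde O(Q)$.

If necessary, append coordinates on which $f$ does not depend, raising the dimension to
$$d'=\max\{d,\,n_0R^{J+1}\}\le d+\widetilde O(m\bar\kappa^{2/3}).$$
This changes neither stationarity measure, and all blocks now have dimension at least $n_0$.

**Step 2: The layers fit together.** By (11), each nest has $\theta\le1/(2000Q)$, as required by the smoothing layer above it. Each smoothing layer has $\theta=1$, as required by the nest above it.

The ratio of $\gamma^2$ to the modulus is at most $\bar\kappa$ at the top. A nest multiplies it by $\omega^2/R\le Q^{-2}$, and a smoothing layer by at most $2Q^{-2}$. At the bottom it is at most $2^J\bar\kappa Q^{-(4J+2)}\le1$, so Lemma 3(a) applies.

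**Step 3: Count the queries.** A nest followed by a smoothing layer multiplies the number of calls by at most $\omega\sqrt R\,W\le R/2$. It divides the block dimension by $R$, up to rounding. The costs of the block estimates therefore form a geometric series with sum $O(d')$, with an absolute constant.

Below the $j$th smoothing layer the modulus is at least $\mu'(Q^2/2)^j$. By Lemma 2, a best response at that modulus costs $\widetilde O(m\sqrt{\bar\kappa}\,Q^{-j})$ values. Smoothing layer $j$ computes $\widetilde O(Q^{2j})$ best responses in total. The bottom solver computes $\widetilde O(Q^{2J+1})$, at the modulus for $j=J$. The whole solver thus costs
$$O(d')+\widetilde O\big(m\sqrt{\bar\kappa}\,Q^{J+1}\big)=O(d)+\widetilde O\big(m\bar\kappa^{3/4+\nu}\big).\tag{12}$$
Taking $\bar\kappa=\kappa$ and $\mu'=L/\kappa$ proves the first bound in the theorem.

**Step 4: Derive the second bound.** Put $Q_0=\sqrt\kappa\,(m/d)^{2/3}$. If $Q_0<2$, then $m\kappa^{3/4}=O(d)$. In that case $m\kappa^{3/4}=O(d^{1/3}m^{2/3}\sqrt\kappa)$, and (12) suffices.

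Otherwise, place one more smoothing layer, of factor $Q_0$, at the top. For its inner solver use Step 1 with
$$\mu'=\frac L\kappa\Big(1+\frac{Q_0^2}2\Big),\qquad \bar\kappa=\frac{2\kappa}{Q_0^2}=2(d/m)^{4/3}.$$
The whole space is $(2L,M)$-coupled at every point for every $M\ge0$. Running this solver with tolerance $\eta/\sqrt{2000Q_0}$ therefore gives the coefficient $\theta=1/(2000Q_0)$ required by Lemma 5.

By (12), each of the $\widetilde O(Q_0)$ calls costs $\widetilde O(d\kappa^\nu)$, and the added best responses cost no more. The total is
$$\widetilde O(Q_0\,d\,\kappa^\nu)=\widetilde O\big(d^{1/3}m^{2/3}\kappa^{1/2+\nu}\big).$$
NBD-S uses the cheaper of the two schedules. ∎
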